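# Certified defences need not hurt generalisation under low-dimensional perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained against a convex relaxation are less accurate, less robust and less fair than adversarially trained ones. A gap in error appears even when the adversary moves along a single line. We show that, for perturbation sets of bounded dimension, the relaxation does not force this gap. Any classifier computed by a circuit of size $s$ on the grid $\{0,1/M,\dots,1\}^d$ can be converted, without data, into a ReLU network of size $s\,(dM)^{O(k^2)}$ per class that agrees with it on the grid. Whenever the classifier is constant on all roundings of a $k$-dimensional convex set, interval bound propagation (IBP), the convex outer adversarial polytope and the triangle relaxation all certify the network on that set. One network serves all such sets, whatever their directions. The size is polynomial for fixed $k$, and its exponent must grow at least linearly in $k$.

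We then show that fairness has a separate price for IBP at constant depth. We give a symmetric two-class task with large dimension $k$ and large budget $q$. Either class can be certified with $q^{O(k)}$ neurons while both are classified robustly, but certifying both takes $q^{\Omega(k^2)}$ neurons. Our results concern which networks exist and can be constructed, and do not analyse gradient descent.

## 1 Introduction

A threat model attaches to each labelled input $(x,y)$ a set $S\ni x$ of inputs that the adversary can reach. A classifier is robust at this example if it predicts $y$ throughout $S$. Adversarial training (AT) [14] searches $S$ for errors. Certified defences instead pass $S$ through a relaxation of the network, such as IBP [9] or the convex outer adversarial polytope (COAP) [24]. For a network $g$ this gives three errors:

$$\underbrace{\mathbb P[g\text{ errs at }x]}_{\mathbf R(g)}\ \le\ \underbrace{\mathbb P[g\text{ errs somewhere on }S]}_{\mathbf R_{\rm rob}(g)}\ \le\ \underbrace{\mathbb P[g\text{ is not certified on }S]}_{\mathbf R_{\rm cert}(g)}. \tag{1}$$

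De Bartolomeis et al. [6] found that certified defences are worse than AT in standard error, robust error and class-wise fairness. One of their explanations is the alignment of the perturbations with the signal. To isolate it, they let $S$ be a segment in the signal direction, and prove a gap for one neuron after one gradient step. Their follow-up [7] finds gaps on CIFAR-10 when perturbations are restricted to a set of random directions.

This leaves open whether the relaxation itself is responsible. It could be that no network of reasonable size is both accurate and certifiable on segments. The question is hardest when the direction varies with the input, as the signal direction generally does. A generic segment changes every coordinate, so its bounding box is full-dimensional, and the network is not told the direction. Known universal constructions of certified networks [1, 23] handle boxes and have size exponential in $d$.

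We answer the question for every threat model of bounded dimension.

- In Section 2, we convert any classifier into a network that is certified on every $k$-dimensional convex set on whose roundings the classifier is constant. The overhead is polynomial for fixed $k$, so alignment alone cannot force a gap. We also show that the overhead must be exponential in $k$.
- In Section 3, we explain the construction, which is a game between two perturbation sets that ends after $O(k)$ rounds.
- In Section 4, we prove that, for IBP at constant depth, certifying two classes can take superpolynomially more neurons than certifying either one. Below that size, every network leaves one class almost entirely uncertified, however it was trained.

### 1.1 Related work

**Expressivity of certified networks** Salman et al. [20] showed that single-neuron relaxations are loose on given networks. Baader et al. [1] and Wang et al. [23] showed that every continuous function is approximated by some network on which IBP is nearly tight on all boxes. Wang et al. ask whether such a network can be built efficiently, and give complexity-theoretic evidence that it cannot. Exactness is impossible for single-neuron relaxations in general [2], though it can be reached using convex hulls of whole layers [15]. To our knowledge, Theorem 2.1 is the first polynomial-size universal construction for sets in arbitrary directions, even for segments.

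**Low-dimensional perturbations** A verifier can split a low-dimensional set into small pieces and treat each one separately [3]. We keep the unsplit relaxation that certified training uses, and change the network. The closest result is due to Ikenmeyer et al. [12], who make an $n$-input Boolean circuit free of hazards on $k$ unstable bits at cost $n^{O(k)}$. That is the discrete analogue of an axis-parallel $k$-dimensional box. In our setting all $d$ coordinates may be unstable.

**Communication games** Our construction follows the correspondence between circuits and games [13, 21]. One step is a form of convex set disjointness [4], which we solve by a distance-reducing iteration like Gilbert's [8]. We also use shifted grids [11] and the determinant argument that bounds the eluder dimension of linear classes [19]. Our lower bound rests on the difficulty of finding a common approximate null vector. Dagan et al. [5] proved a quadratic bound for one-way protocols when the two subspaces nearly span the space. We need several rounds and a much larger space. The averaging step at linear gates is familiar from monotone threshold circuits [10].

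**Fairness** Class-wise disparities are known for AT [25] and randomised smoothing [16]. Pfrommer et al. [17] design networks that certify only one class. Section 4 gives a setting where certifying one class is provably much cheaper than certifying both.

## 2 Low dimension: certified defences need not hurt generalisation

**Networks** We consider feed-forward ReLU networks and allow skip connections. The pre-activation of a *first-layer* neuron is affine in the input. All other pre-activations, and the outputs, are affine in earlier neurons. The size is the number of neurons and non-zero weights. The depth is the length of the longest chain of neurons.

**Relaxations** Given a compact convex set $S$, a relaxation assigns a sound interval to each pre-activation and each output. Define

$$\rho([\ell,u])=\begin{cases}\{0\}&u\le0,\\ [\ell,u]&\ell\ge0,\\ \left[\frac{u\ell}{u-\ell},\,u\right]&\ell<0<u.\end{cases}$$

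We need only two properties.

- **(R1)** Each first-layer pre-activation receives its exact range over $S$.
- **(R2)** Every other interval is contained in the one given by interval arithmetic, where an earlier neuron with pre-activation interval $I$ ranges over $\rho(I)$.

IBP satisfies both, because it uses $\mathrm{ReLU}(I)\subseteq\rho(I)$. So does the triangle relaxation, in which every bound is optimised over the convex envelopes of the earlier neurons. COAP uses the dual feasible slope $\lambda=u/(u-\ell)$. This is the same as optimising over $\lambda\hat z\le z\le\lambda(\hat z-\ell)$ at each unstable neuron [20, 24], which confines $z$ to $\rho([\ell,u])$. Hence COAP satisfies both properties too.

**Threat model** Fix integers $M\ge2$ and $1\le k\le d$, and let $\mathcal G=\{0,1/M,\dots,1\}^d$. The *roundings* of $S\subseteq[0,1]^d$ are

$$\lfloor S\rceil=\{z\in\mathcal G:\ \|z-p\|_\infty<1/M\text{ for some }p\in S\}.$$

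A non-empty compact convex set $S\subseteq[0,1]^d$ is *$k$-thin* if all its points lie within Euclidean distance

$$\delta=(256\,kdM)^{-2}$$

of one $k$-dimensional affine subspace. Points and segments are $1$-thin. The length, position and orientation of the set are unrestricted.

Our main theorem is the following.

**Theorem 2.1.** *Let $f:\mathcal G\to\{1,\dots,K\}$ have class indicators computed from the binary encoding of the input by a Boolean circuit of size $s\ge1$. There is a ReLU network $g:\mathbb R^d\to\mathbb R^K$ of size*

$$K\,s\,(dM)^{O(k^2)}$$

*with the following property. Let $S$ be any $k$-thin set such that $f\equiv y$ on $\lfloor S\rceil$. Then every relaxation satisfying (R1) and (R2) returns the interval $\{1\}$ for $g_y$ and $\{0\}$ for every other output. The network can be computed from the circuit in time polynomial in this size bound.*

The theorem makes two assumptions on $f$. The first is that it can be evaluated efficiently. For a ReLU network with rational weights, $s$ is polynomial in the description length and $\log M$. The second is that its robustness survives rounding. If its logit differences are $\Lambda$-Lipschitz in $\ell_\infty$ and at least $\mu$ on $S$, any $M\ge\Lambda/\mu$ suffices. Nothing is assumed about how loose the relaxation is on $f$ itself.

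A grid point is its own only rounding, so $g$ and $f$ agree on $\mathcal G$. Write $\mathbf R^c$ for the errors in (1) conditioned on class $c$. The next statement is then immediate.

**Corollary 2.2.** *Suppose that $x\in\mathcal G$ and that $S$ is $k$-thin, almost surely. Then for every class $c$,*

$$\mathbf R^c(g)=\mathbf R^c(f),\qquad \mathbf R^c_{\rm rob}(g)\le\mathbf R^c_{\rm cert}(g)\le\mathbb P\big[f\text{ errs somewhere on }\lfloor S\rceil\ \big|\ y=c\big].$$

The conversion uses no data, so $f$ may be the output of AT at any sample size. The certified network has the same standard error in every class. Its certified error is at most the robust error of $f$ on roundings. This is consistent with the gap proved in [6], which fixes the architecture and the training step.

We also obtain an interval approximation theorem of polynomial size.

**Corollary 2.3.** *Let $h:[0,1]^d\to[0,1]$ be $\Lambda$-Lipschitz in $\ell_\infty$. Suppose a circuit of size $s$ computes $\hat h:\mathcal G\to\{0,1/M,\dots,1\}$ with $|\hat h-h|\le1/M$. Then there is a network of size $s\,(dM)^{O(k^2)}$ whose IBP bounds on every $k$-thin set $S$ are within $(\Lambda+1)/M$ of $\min_Sh$ and $\max_Sh$.*

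Finally, the exponent has to grow with $k$.

**Proposition 2.4.** *Let $d=k\ge2$ and $M\ge24\sqrt k$. There is a binary classifier of circuit size $\mathrm{poly}(k,\log M)$ with the following property. Any network with $N$ neurons that satisfies the conclusion of Theorem 2.1 for IBP, COAP or the triangle relaxation has*

$$2N+1\ge\big(M/(24\sqrt k)\big)^{(k-1)/2}.$$

The proofs are in Appendix A.

## 3 Intuition: two sets and one separating neuron

If IBP certifies different labels on $S$ and $S'$, some first-layer neuron has disjoint ranges on the two sets. The rest of the network is in effect a procedure for finding that neuron. We design the procedure as a game between two players who hold $S$ and $S'$, and then turn the game into a network.

**One round** The players keep a short list of coordinates and compare the projections of their sets onto it. They find either a separating hyperplane, which ends the game, or points $p\in S$ and $p'\in S'$ that almost agree on the list. In the second case they round these points. The roundings have different labels under $f$, so tracing the circuit backwards gives a coordinate on which $p$ and $p'$ clearly differ. They add it to the list.

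**Few rounds suffice** Each round produces a vector $p-p'$ that is tiny on the old coordinates and much larger on the new one. These vectors form a nearly triangular matrix. They also lie close to a space of dimension $2k+2$. We show that this limits the game to $4k+4$ rounds. Each round records $O(k)$ numbers to polynomial precision, which gives the exponent $k^2$.

**One class is easier** If the second player holds a single point, it is enough to find directions along which the first set is flat. With two long sets, the direction must be flat for both. The next section shows that this can be much more expensive.

## 4 Theoretical results for fairness

In this section the relaxation is IBP. Networks have one output, whose sign is the prediction.

**Data and threat model** Let $q$ be a large integer, $m=kq^{10}$ and $d=2m$. Split the coordinates into halves $I_+$ and $I_-$. Draw $y\in\{+1,-1\}$ uniformly. The coordinates of $x$ in $I_y$ are independent uniform signs, and the others are zero. Each example also has its own independent $k\times d$ standard Gaussian matrix $A$, and

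$$S=\{x+qA^\top u:\ \|u\|_2\le1\}. \tag{2}$$

Exchanging the two halves exchanges the classes, so the task is symmetric.

**Theorem 4.1.** *There is an absolute constant $q_0$ such that the following hold for all $L\ge1$, $k\ge32L^2$ and $q\ge\max(k^{10L},q_0)$.*

*(i) A network with one hidden layer of $4d$ neurons has robust accuracy at least $1-1/q$ on each class.*

*(ii) For either class, a network of depth $12$ with $q^{O(k)}$ neurons has certified accuracy at least $1-1/q$ on that class and robust accuracy at least $1-1/q$ on the other. At any depth, more than $q^{k/4}$ neurons are needed for certified accuracy $1/2$ on one class together with standard accuracy $1/2$ on the other.*

*(iii) Every network of depth at most $L$ with at most*

$$\tfrac12\,q^{\,k^2/(320L^4)}$$

*neurons has certified accuracy at most $1/q$ on one of the classes. With unrestricted depth, $q^{O(k^2)}$ neurons suffice for certified accuracy at least $1-1/q$ on both.*

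The weights are arbitrary. Fix $L\ge12$, take $q=k^{10L}$ and let $k$ grow. Then certifying one class costs $k^{\Theta(k)}$ neurons, and certifying both costs $k^{\Omega(k^2)}$.

De Bartolomeis et al. [6] measure unfairness by the accuracy discrepancy $(\max_c\mathbf R^c-\mathbf R)/(1-\mathbf R)$. Apply this to the certified error. Every network below the size bound in (iii) with depth at most $L$ and overall certified accuracy at least $1/4$ has discrepancy at least $1-4/q$. Reweighting the classes or adding data cannot change this. The proof is in Appendix B.

## 5 Conclusions

For perturbation sets of bounded dimension, and up to rounding, standard relaxations can certify whatever an efficient classifier achieves, at polynomial cost in size. The dimension of the sets controls this cost, and their alignment with the signal does not enter the bound. For IBP at constant depth, certifying both classes can cost far more than certifying one.

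Our networks are deep and the constants are large, so the construction is not a practical defence. We do not know whether the best exponent at unrestricted depth is $k$ or $k^2$, or whether Theorem 4.1(iii) extends to COAP.

## A Certified networks for low-dimensional perturbations

### A.1 From circuits to networks

A *test* is an affine function $p$ of the input. It *accepts* $S$ if $p\ge2$ on $S$, and *rejects* $S$ if $p\le-2$ on $S$. It may do neither.

A *test circuit* combines tests and constants by AND and OR gates of fan-in two. The constant $1$ accepts every set, and the constant $0$ rejects every set. An AND gate accepts if both inputs accept, and rejects if at least one rejects. OR is dual. A circuit *separates* families $(\mathcal P,\mathcal N)$ if it accepts every member of $\mathcal P$ and rejects every member of $\mathcal N$.

Induction on gates gives the following **substitution rule**. Let $F$ be a monotone Boolean circuit, let $b$ be a Boolean input, and let $C_i$ be test circuits.

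- If $F(b)=1$ and $C_i$ accepts $S$ whenever $b_i=1$, then $F(C_1,C_2,\dots)$ accepts $S$.
- If $F(b)=0$ and $C_i$ rejects $S$ whenever $b_i=0$, then $F(C_1,C_2,\dots)$ rejects $S$.

**Lemma A.1.** *Consider a test circuit with $n$ gates and tests, whose tests satisfy $|p|\le U$ on $[0,1]^d$, where $U\ge9$. There is a network of size $O(n(U+d))$ whose output interval, under any relaxation satisfying (R1) and (R2), is $\{1\}$ on accepted sets and $\{0\}$ on rejected sets. Under IBP the interval is always contained in $[0,1]$.*

*Proof.* Let $R$ be a chain of $r=\lceil4U\rceil$ ReLUs. For $a,b>0$, the map $\rho$ sends any subinterval of $[-a,b]$ into $[-(1/a+1/b)^{-1},b]$. Hence $R$ sends it into $[-b/r,b]$.

Define $\chi(p)=1-R(1-R(p))$, and suppose the interval of $p$ lies in $[-U,U]$. Then the interval of $R(p)$ lies in $[-1/4,U]$, that of $1-R(p)$ in $[1-U,5/4]$, and that of $\chi(p)$ in $[-1/4,5/4]$. The last interval is $\{1\}$ if the lower bound of $p$ is at least $2$. It is $\{0\}$ if the upper bound of $p$ is at most $-1$.

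Replace each test $p$ by $\chi(p)$, and use

$$a\wedge b=\chi\big(4(a+b)-6\big),\qquad a\vee b=\chi\big(4(a+b)-1\big).$$

If the intervals of $a$ and $b$ lie in $[-1/4,5/4]$, both arguments lie in $[-9,9]$. By induction, the argument is at least $2$ when the gate accepts and at most $-1$ when it rejects. The base case is (R1). Under IBP, $\chi$ simply clips an interval to $[0,1]$. ∎

In both decided cases, the last copy of $\chi$ contains a strictly inactive neuron followed only by stable ones. The conclusion therefore also holds for a backward pass that uses IBP's intermediate bounds, as in CROWN-IBP [26].

### A.2 Finding a common point or a separating test

For $t\ge1$, put $\xi=\delta^3/(1024t)$ and let $\Gamma_t\subseteq[0,1]^t$ be the grid of spacing $1/\lceil\sqrt t/\xi\rceil$. Every point of $[0,1]^t$ is within distance $\xi$ of $\Gamma_t$. Let $\Gamma_0$ be a single point.

**Lemma A.2.** *Let $\pi(x)=(x_{j_1},\dots,x_{j_t})$, and let $\mathcal P,\mathcal N$ be families of non-empty compact convex subsets of $[0,1]^d$. Suppose that for each $a\in\Gamma_t$ a circuit $C_a$ separates those members of $\mathcal P$ and $\mathcal N$ that satisfy $\mathrm{dist}(\pi S,a)\le\delta$. Then $(\mathcal P,\mathcal N)$ is separated by a circuit consisting of the $C_a$ and $O(|\Gamma_t|^3)$ further gates and tests. The new tests are bounded by $16\sqrt t/\delta$ on $[0,1]^d$.*

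*Proof.* The case $t=0$ is trivial. Say that $S$ *covers* $a\in\Gamma_t$ if $\mathrm{dist}(\pi S,a)\le\xi$. By induction on $r=\|a-b\|_2$, we build circuits $G_{a,b}$ that accept all $S\in\mathcal P$ covering $a$ and reject all $S'\in\mathcal N$ covering $b$.

If $r\le\delta/2$, take $G_{a,b}=C_a$. This works because $\xi+\delta/2\le\delta$. Otherwise, define the test

$$H_{a,b}(x)=\frac8{r^2}\Big\langle a-b,\ \pi x-\frac{a+b}2\Big\rangle .$$

We claim that if $S$ covers $a$ and is not accepted by this test, then $S$ covers some $a'$ with $\|a'-b\|_2<r$.

Indeed, some $v\in\pi S$ has $\langle a-b,v-a\rangle<-r^2/4$. With $\lambda=r^2/(4t)\le1/4$,

$$\|a+\lambda(v-a)-b\|_2^2\le r^2-\frac{\lambda r^2}2+\lambda^2t=r^2-\frac{r^4}{16t}.$$

This distance is therefore at most $r-r^3/(32t)\le r-4\xi$. By convexity, $a+\lambda(v-a)$ is within $\xi$ of a point of $\pi S$. A grid point $a'$ within $\xi$ of that point proves the claim.

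Symmetrically, if $S'$ covers $b$ and is not rejected by the test, it covers some $b'$ with $\|a-b'\|_2<r$. Now set

$$G_{a,b}=\Big(\bigvee_{\|a'-b\|_2<r}G_{a',b}\Big)\ \vee\ \Big(H_{a,b}\wedge\bigwedge_{\|a-b'\|_2<r}G_{a,b'}\Big).$$

Let $S\in\mathcal P$ cover $a$. Every $G_{a,b'}$ accepts it, and so does either the test or some $G_{a',b}$. Hence $G_{a,b}$ accepts it. Let $S'\in\mathcal N$ cover $b$. Every $G_{a',b}$ rejects it, and so does either the test or some $G_{a,b'}$. Hence $G_{a,b}$ rejects it.

Every set covers some grid point, so $\bigvee_a\bigwedge_bG_{a,b}$ separates $(\mathcal P,\mathcal N)$. Subcircuits are shared, and each pair $(a,b)$ adds $O(|\Gamma_t|)$ gates. ∎

### A.3 Histories

Put $T=4k+4$ and $\Delta=1/(4M(d+1))$. Define thresholds

$$\theta_{i,r}=\frac1M\Big(i+\frac r{2d+2}\Big),\qquad 0\le i<M,\quad1\le r\le2d+1.$$

Distinct thresholds are at least $2\Delta$ apart.

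A *history* of length $t\le T$ is a sequence of steps $(a_i,j_i,\theta_i,\sigma_i)$ for $1\le i\le t$. Here $a_i\in\Gamma_{i-1}$, $j_i$ is a coordinate, $\theta_i$ is a threshold and $\sigma_i\in\{+1,-1\}$. Write $\pi_i(x)=(x_{j_1},\dots,x_{j_i})$.

For $\tau\in\{+1,-1\}$, a set $S$ is *$\tau$-consistent* with the history if for each $i\le t$ it contains a point $p^{(i)}$ with

$$\|\pi_{i-1}p^{(i)}-a_i\|_2\le\delta,\qquad\tau\sigma_i\big(p^{(i)}_{j_i}-\theta_i\big)\ge\Delta. \tag{3}$$

A history of length $T$ is *$\tau$-feasible* if there is a $T\times T$ matrix $Z$ of rank at most $k+1$, with entries in $[-\delta,1+\delta]$, such that

$$|Z_{li}-(a_i)_l|\le2\delta\quad(l<i),\qquad\tau\sigma_i(Z_{ii}-\theta_i)\ge\Delta-\delta.$$

**Lemma A.3.** *If a $k$-thin set is $\tau$-consistent with a history of length $T$, that history is $\tau$-feasible. No history is feasible for both signs.*

*Proof.* Project each $p^{(i)}$ onto the affine subspace that witnesses thinness, and let $Z_{li}$ be coordinate $j_l$ of the projection. The projected points span a linear space of dimension at most $k+1$, and each point moves by at most $\delta$. This proves the first claim.

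Suppose $Z$ and $Z'$ witness feasibility for $+1$ and $-1$, and put $E_{li}=\sigma_l(Z_{li}-Z'_{li})$. Then $E$ has rank at most $T/2$ and entries of modulus at most $2$. Its diagonal entries are at least $2\Delta-2\delta\ge\Delta$, and $|E_{li}|\le4\delta$ for $l<i$. Since $\Delta\ge1/(8dM)$ and $T\le8k$, we have $4\delta\le\Delta^2/(3T^2)$. This contradicts Lemma C.1. ∎

### A.4 Proof of Theorem 2.1

Fix a class and let $\varphi$ be its indicator under $f$. Let $\mathcal P$ be the family of $k$-thin sets with $\varphi\equiv1$ on their roundings, and $\mathcal N$ the family with $\varphi\equiv0$. For a history $h$, let $\mathcal P_h$ be the $(+1)$-consistent members of $\mathcal P$, and $\mathcal N_h$ the $(-1)$-consistent members of $\mathcal N$. We construct circuits $C_h$ separating $(\mathcal P_h,\mathcal N_h)$ by downward induction on the length of $h$.

**Length $T$.** Let $C_h$ be the constant $1$ if $h$ is $(+1)$-feasible, and $0$ otherwise. By Lemma A.3, $\mathcal N_h$ is empty in the first case and $\mathcal P_h$ is empty in the second.

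**A monotone form of $\varphi$.** For bits $b=(b_{ji})$ with $1\le j\le d$ and $0\le i<M$, let $z(b)\in\mathcal G$ have coordinates $M^{-1}\sum_ib_{ji}$. Pushing negations to the inputs gives a monotone circuit $F$ of size $O(s)+(dM)^{O(1)}$ with

$$F(b,\neg b)=\varphi(z(b)).$$

For a point $p\in[0,1]^d$ and a shift $r$, define $b^{p,r}_{ji}=\mathbf 1[p_j>\theta_{i,r}]$. Then $\|z(b^{p,r})-p\|_\infty<1/M$.

Call $r$ *clear* for $p$ if $|p_j-\theta_{i,r}|\ge\Delta$ for all $i$ and $j$. Each coordinate rules out at most one shift, so at least $d+1$ of the $2d+1$ shifts are clear.

**Length $t<T$.** For $a\in\Gamma_t$ and a shift $r$, form $F_{a,r}$ from $F$ by the substitutions

$$b_{ji}\leftarrow C_{h,(a,j,\theta_{i,r},+1)},\qquad\neg b_{ji}\leftarrow C_{h,(a,j,\theta_{i,r},-1)},$$

where the subscripts denote one-step extensions of $h$.

Suppose $S\in\mathcal P_h$ contains a point $p$ with $\|\pi_tp-a\|_2\le\delta$, and let $r$ be clear for $p$. For each literal that is true at $b^{p,r}$, the point $p$ satisfies (3) with $\tau=+1$ for the corresponding extension. So the circuit substituted for that literal accepts $S$. Since $z(b^{p,r})\in\lfloor S\rceil$, the value of $F$ is $1$. By the substitution rule, $F_{a,r}$ accepts $S$.

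Now suppose $S'\in\mathcal N_h$ contains such a point $p'$, and let $r$ be clear for $p'$. For each literal that is false at $b^{p',r}$, the point $p'$ satisfies (3) with $\tau=-1$. So the circuit substituted for that literal rejects $S'$. The value of $F$ is $0$, and hence $F_{a,r}$ rejects $S'$.

Let $C_a$ be the majority of $F_{a,1},\dots,F_{a,2d+1}$, computed by a monotone circuit of size $O(d^2)$. Most shifts are clear for any point, so the $C_a$ satisfy the hypothesis of Lemma A.2 for $(\mathcal P_h,\mathcal N_h)$ and $\pi_t$. That lemma gives $C_h$.

**Size.** We have $|\Gamma_t|=(dM)^{O(k)}$ for $t\le T$, so there are $(dM)^{O(k^2)}$ histories. Each adds $s\,(dM)^{O(k)}$ gates and tests, and all tests are bounded by $16\sqrt T/\delta=(dM)^{O(1)}$. The circuit for the empty history separates $(\mathcal P,\mathcal N)$. Applying Lemma A.1 to it, once for each class, gives $g$.

**Time.** Every step is explicit except deciding feasibility. Write $Z$ as a product of a $T\times(k+1)$ and a $(k+1)\times T$ matrix. Feasibility becomes a system of $O(k^2)$ quadratic inequalities in $O(k^2)$ unknowns, with coefficients of $O(\log dM)$ bits. A system of $n\ge2$ quadratic inequalities in $v$ real unknowns is decidable in time $n^{O(v)}$ times a polynomial in the bit length [18]. This is within the stated bound. ∎

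### A.5 Proof of Corollary 2.3

For $1\le i\le M$, let $g_i$ be the network constructed above for $\varphi_i=\mathbf 1[\hat h\ge i/M]$, and put $g=M^{-1}\sum_ig_i$. Let $\alpha$ and $\beta$ be the minimum and maximum of $\hat h$ on $\lfloor S\rceil$. The IBP interval of $g_i$ is $\{1\}$ if $i/M\le\alpha$, is $\{0\}$ if $i/M>\beta$, and lies in $[0,1]$ otherwise. So, with $e=(\Lambda+1)/M$, the interval of $g$ lies in

$$[\alpha,\beta]\subseteq[\min_Sh-e,\ \max_Sh+e].$$

Taking $S$ to be a point gives $|g-h|\le e$ on the cube. The IBP interval contains the range of $g$ on $S$, which gives the remaining two inequalities. ∎

### A.6 Proof of Proposition 2.4

Let $c$ be the centre of the cube, and let $S$ be the Euclidean ball of radius $1/4$ about $c$. Let $f(z)=1$ if $\|z-c\|_2\le1/4+\sqrt k/M$, and $f(z)=2$ otherwise. Put $\zeta=12\sqrt k/M\le1/2$. The network must certify label $1$ on $S$. It must also predict label $2$ on the sphere of radius $(1+\zeta)/4$ about $c$. The triangle relaxation is at least as tight as IBP and COAP [20], so it suffices to treat it.

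Consider any one of the $2N$ pre-activation bounds. Take the assignments of input and earlier neurons that satisfy the relaxed neuron constraints but violate this bound, without requiring the input to be in $S$. Their inputs form a convex set disjoint from $S$. That set therefore lies in a half-space $\langle w,x-c\rangle\ge1/4$ with $\|w\|_2=1$. The same holds for the assignments violating $g_1>g_2$.

Take an input outside these $2N+1$ half-spaces. By induction over the neurons, its true activations satisfy every bound and every relaxed constraint, so it receives label $1$. The half-spaces must therefore cover the sphere. For uniform $v$ on the unit sphere in $\mathbb R^k$ and $0\le a\le1$, we have $\mathbb P[v_1\ge a]\le(1-a^2)^{(k-1)/2}$. With $a=1/(1+\zeta)$, each half-space covers a fraction at most $(2\zeta)^{(k-1)/2}$. ∎

## B Theoretical results for fairness

### B.1 Typical examples and proof of Theorem 4.1(i)

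Put $\zeta=q^{-4}$. At a point $z$, a coordinate $j\in I_c$ *votes firmly* for $c$ if $|z_j|\ge1/2+\zeta$, and for $-c$ if $|z_j|\le1/2-\zeta$. Let $a_j$ be the columns of $A$, let $J=\{1,\dots,k\}$, and let $A_J$ be the square matrix of the first $k$ columns.

An example is *typical* if:

- **(T1)** at every point $x+qA^\top u$ with $\|u\|_2\le2$, more than $m$ coordinates vote firmly for $y$;
- **(T2)** $\|a_j\|_2\le q$ for all $j$, and $\|A_J^{-1}\|_{\rm op}\le q^4$.

**Lemma B.1.** *In each class, an example is typical with probability at least $1-1/q$.*

*Proof.* Fix $u$, put $\sigma=q\|u\|_2\le2q$, and let $G$ be standard normal. The expected number of firm votes for $y$ is $m(1+\psi)$, where

$$\psi=\mathbb P[|\sigma G|\le\tfrac12-\zeta]-\mathbb P[|1+\sigma G|<\tfrac12+\zeta].$$

The density $\phi_\sigma$ of $\sigma G$ is at most $1$ outside $(-1/4,1/4)$. Hence

$$\psi\ge\mathbb P[|\sigma G|\le\tfrac12]-\mathbb P[\tfrac12\le\sigma G\le\tfrac32]-4\zeta.$$

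For $\sigma\le1/2$, the difference of these two probabilities is at least $1/2$. For $\sigma\ge1/2$, monotonicity of the density shows that it is at least $(\phi_\sigma(1/2)-\phi_\sigma(1))/2=\Omega(\sigma^{-3})$. So $\psi=\Omega(q^{-3})$ uniformly in $u$.

Within each half, the pairs $(x_j,a_j)$ are independent and identically distributed. The voting events are slabs or their complements, which form a class of VC dimension $V=O(k)$. The expected uniform deviation of empirical frequencies over such a class is $O(\sqrt{V/m})=O(q^{-5})$ [22, Theorem 8.3.23]. By Markov's inequality, (T1) fails with probability $O(q^{-2})$.

Since $k\le q$, some column has norm above $q$ with probability at most $d\,e^{-(q-\sqrt q)^2/2}$. The least singular value of $A_J$ is at least $k^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is distributed as $|G|$. So the singular value is below $q^{-4}$ with probability at most $k^{3/2}q^{-4}$. The total failure probability is $O(q^{-2})$. ∎

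Let $\nu$ be the even function that equals $-1$ on $[0,1/2-\zeta]$, equals $1$ beyond $1/2+\zeta$, and is linear in between. It takes four ReLUs. By (T1), $\sum_{j\in I_+}\nu(z_j)-\sum_{j\in I_-}\nu(z_j)$ has sign $y$ throughout every typical set. This proves (i). ∎

### B.2 Proof of Theorem 4.1(ii)

**Construction.** We certify class $+1$; the other class is treated identically. Let

$$\kappa(p)=1-\mathrm{ReLU}(1-\mathrm{ReLU}(p)),$$

which clips to $[0,1]$. IBP maps $[\ell,u]$ to $[\kappa(\ell),\kappa(u)]$. We use the gates $\bigvee_{i\le n}v_i=\kappa(\sum v_i)$ and $\bigwedge_{i\le n}v_i=\kappa(\sum v_i-n+1)$. A gate *accepts* $S$ if its IBP interval is $\{1\}$.

Let $\Gamma$ be a $q^{-10}$-net of the ball of radius $q^5$ in $\mathbb R^k$, with $|\Gamma|=q^{O(k)}$. For $t\in\Gamma$ with $\|t\|_2\le2q^3$, and an affine function $e$, define

$$O_t[e]=\bigvee_{v\in\Gamma}\kappa\Big(\frac2\zeta\big(e(z)-\langle v,z_J-t\rangle\big)\Big).$$

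Then define

$$V_{t,j}=\begin{cases}O_t[z_j-\frac12]\vee O_t[-z_j-\frac12]&j\in I_+,\\ O_t[\frac12-z_j]\wedge O_t[\frac12+z_j]&j\in I_-,\end{cases}\qquad D_t=O_t[-\tfrac12]\vee\kappa\Big(\sum_jV_{t,j}-m\Big).$$

The network is $g=\bigwedge_tD_t-1/2$. It has six levels of $\kappa$, hence depth $12$, and it has $q^{O(k)}$ neurons.

**Class $+1$ is certified.** Take a typical example and fix $t$. On $S$ we have $\|z_J\|_2\le q^3$. So replacing any $v$ of norm at most $q^5$ by a nearest net point changes $\langle v,z_J-t\rangle$ by at most $3q^{-7}\le\zeta/2$. Let $p=x+qA^\top u_t$ be the unique point of the affine hull of $S$ with $p_J=t$.

Suppose $\|u_t\|_2>2$. Put $\hat u=u_t/\|u_t\|_2$ and $v=q^{-1}A_J^{-1}\hat u$. For $z=x+qA^\top u\in S$,

$$-\langle v,z_J-t\rangle=\langle\hat u,u_t-u\rangle\ge1.$$

Hence $O_t[-1/2]$ accepts.

Suppose instead that $\|u_t\|_2\le2$. Let $e(z)=\pm z_j+\text{const}$, and take $v=\pm A_J^{-1}a_j$, which has norm at most $q^5$. Then $e(z)-\langle v,z_J-t\rangle$ equals $e(p)$ throughout $S$. So $O_t[e]$ accepts whenever $e(p)\ge\zeta$. By (T1) at $p$, more than $m$ of the $V_{t,j}$ accept.

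In both cases $D_t$ accepts, so the interval of $g$ is $\{1/2\}$.

**Class $-1$ is robust.** Let $z$ lie in a typical set of class $-1$. Choose $t$ with $\|z_J-t\|_2\le q^{-10}$. Then $|\langle v,z_J-t\rangle|\le q^{-5}\le\zeta$ for all $v\in\Gamma$, so $O_t[e]$ vanishes at $z$ whenever $e(z)\le-\zeta$. Thus $O_t[-1/2]$ vanishes, and by (T1) so do more than $m$ of the $V_{t,j}$. It follows that $D_t(z)=0$ and $g(z)=-1/2$.

**Lower bound.** Consider a network with at most $q^{k/4}$ neurons, and let $W$ be its non-zero first-layer weight vectors, normalised to unit length. For any unit vector $w$ and $t>0$,

$$\mathbb P[\|Aw\|_2\le t]\le\big(t\sqrt{2/\pi}\big)^k<t^k. \tag{4}$$

By Hoeffding's inequality, $\max_{w\in W}|\langle w,x\rangle|\le\sqrt q/2$ except with probability at most $2q^{k/4}e^{-q/8}<1/4$. If one class has standard accuracy at least $1/2$, we can fix a correctly classified point $x'$ of that class which satisfies this bound.

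Take a certified example of the other class that also satisfies the bound. Some first-layer pre-activation at $x'$ lies outside its range on $S$, since otherwise $g(x')$ would lie in the output interval. Hence $q\|Aw\|_2<|\langle w,x-x'\rangle|\le\sqrt q$ for some $w\in W$. By (4), this has probability at most $q^{-k/4}<1/4$. So the certified accuracy on that class is below $1/2$. ∎

### B.3 Proof of Theorem 4.1(iii)

For the upper bound, note that typical sets lie in $[-q^3,q^3]^d$. Rescale this cube to $[0,1]^d$ and take $M=q^8$. Rounding moves each original coordinate by less than $\zeta$. The majority vote with threshold $1/2$ is therefore correct on all roundings, and it has circuit size $q^{O(1)}$. Theorem 2.1 applies.

For the lower bound, we descend from the output to the first layer. Let $X$ and $Y$ be events of positive probability in classes $+1$ and $-1$. A quantity in the network *splits* $(X,Y)$ if its IBP lower bound on every example in $X$ exceeds its IBP upper bound on every example in $Y$.

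**Lemma B.2.** *Suppose an affine combination of at most $N$ neurons splits $(X,Y)$. Then the pre-activation of one of these neurons, or its negative, splits some $(X',Y')$ with $X'\subseteq X$ and $Y'\subseteq Y$. Both $\mathbb P[X'|X]$ and $\mathbb P[Y'|Y]$ are at least $1/(2N)$, and one of them is at least $1/4$.*

*Proof.* Write the combination as a constant plus $\sum_i\lambda_iv_i$, where $\lambda_i>0$ and each $v_i$ is a neuron or its negative. Let $\ell_i$ be the lower bound of $v_i$, viewed as a random variable on $X$. Let $u_i$ be its upper bound, viewed on $Y$. These variables are integrable.

Choose quantiles $\alpha_i,\beta_i$ such that

$$\mathbb P[\ell_i>\alpha_i|X]\le\tfrac1{2N}\le\mathbb P[\ell_i\ge\alpha_i|X],\qquad\mathbb P[u_i<\beta_i|Y]\le\tfrac1{2N}\le\mathbb P[u_i\le\beta_i|Y].$$

Let $X_0\subseteq X$ be the event that all $\ell_i\le\alpha_i$, and $Y_0\subseteq Y$ the event that all $u_i\ge\beta_i$. Each has conditional probability at least $1/2$.

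Averaging the splitting inequality over $X_0\times Y_0$ gives an $i$ with $\mathbb E[\ell_i|X_0]>\mathbb E[u_i|Y_0]$. Consequently, for some $\theta$,

$$\mathbb P[\ell_i>\theta|X_0]+\mathbb P[u_i\le\theta|Y_0]>1.$$

Both terms are positive, so $\beta_i\le\theta<\alpha_i$. One of them exceeds $1/2$. Thus $X'=X\cap\{\ell_i>\theta\}$ and $Y'=Y\cap\{u_i\le\theta\}$ have the required probabilities, and $v_i$ splits them. Since ReLU is non-decreasing, the pre-activation with the same sign splits them too. ∎

**Parameters.** Set

$$Q=q^{1/(5L)},\qquad r=\Big\lfloor\frac k{8L^2}\Big\rfloor,\qquad N=\tfrac12Q^{kr/(4L)}.$$

Then $Q\ge k^2\ge1024$, $r\ge4$ and $N\ge\frac12q^{k^2/(320L^4)}$. For $0\le i\le L$, put

$$t_i=Q^{-3i-1},\qquad p_i=Q^{-k/2+4Lri}\le1.$$

Suppose that a network of depth at most $L$, with at most $N$ neurons, has certified accuracy above $1/q$ on both classes. Note that $1/q\ge2Q^{-k/2}$. Let $W$ be the set of its normalised first-layer weight vectors.

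Call an example *regular* if, for all $w,w'\in W$,

$$|\langle w,x\rangle|\le Q/2,\qquad\|A(w-w')\|_2\le(Q/2)\|w-w'\|_2.$$

By Hoeffding's inequality and Gaussian concentration, regularity fails with probability at most

$$2Ne^{-Q^2/8}+N^2e^{-(Q/2-\sqrt k)^2/2}\le3N^2e^{-Q^2/32}\le3Q^{k^2/16}Q^{-k^2}\le Q^{-k/2}.$$

**The invariant.** A pair $(X,Y)$ of events consisting of regular examples is *at level $i$* if:

- **(a)** both events have probability at least $Q^{-k/2}(2N)^{-i}$ in their classes;
- **(b)** for every $w\in W$, if some example in one event has $\|Aw\|_2\le t_i$, then the conditional probability of $\|Aw\|_2\le t_i$ given the other event is less than $p_i$.

The regular certified examples form a pair at level $0$, by (4). The output splits this pair.

**One step.** Let $(X,Y)$ be at level $i<L$, and let $(X',Y')$ be given by Lemma B.2. The invariant is symmetric, so assume $\mathbb P[Y'|Y]\ge1/4$. Define

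$$H=\{w\in W:\ \mathbb P[\|Aw\|_2\le t_{i+1}\mid X']\ge p_{i+1}\},$$

and let $\Gamma$ be a maximal $\varrho$-separated subset of $H$, where $\varrho=t_i/Q$.

We claim that $|\Gamma|<n$, where $n=\lceil2Q^{3Lr}/p_{i+1}\rceil$. Otherwise, apply Lemma C.2 to $n$ elements of $\Gamma$. We have

$$(5/\varrho)^r\le Q^{3Lr},\qquad4t_{i+1}/\varrho\le1/Q,\qquad n\le Q^{k/2},\qquad\mathbb P[X']\ge Q^{-k/2-kr/4}.$$

The lemma gives

$$\frac{p_{i+1}}2\le Q^{k/2+kr/4}\,Q^{-kr/2}\le Q^{-k/2}=p_0,$$

which is false. Hence $|\Gamma|\,p_i\le2Q^{-Lr}\le1/8$.

Remove from $Y'$ every example with $\|Aw\|_2\le t_i$ for some $w\in\Gamma$, and call the remainder $Y''$. For each $w\in\Gamma$, some example in $X$ has $\|Aw\|_2\le t_i$. By (b), each $w$ therefore removes conditional probability less than $p_i$ from $Y$. So $\mathbb P[Y''|Y]\ge1/8\ge1/(2N)$, and $(X',Y'')$ satisfies (a) at level $i+1$.

We check both directions of (b). If an example in $X'$ has $\|Aw\|_2\le t_{i+1}$, then this event has probability less than $8p_i\le p_{i+1}$ given $Y''$. If an example in $Y''$ has $\|Aw\|_2\le t_{i+1}$, we must show that $w\notin H$. Were $w\in H$, some $w'\in\Gamma$ would lie within $\varrho$ of $w$. Regularity would give

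$$\|Aw'\|_2\le t_{i+1}+Q\varrho/2\le t_i,$$

so the example would have been removed. Thus $(X',Y'')$ is at level $i+1$, and the pre-activation from Lemma B.2 still splits it.

**The first layer.** After $i\le L$ steps, a first-layer pre-activation or its negative splits a pair $(X,Y)$ at level $i$. Its weight vector is non-zero; let $w\in W$ be its direction. For all $(x,A)\in X$ and $(x',A')\in Y$,

$$q\big(\|Aw\|_2+\|A'w\|_2\big)<|\langle w,x-x'\rangle|\le Q.$$

So every example in either event has $\|Aw\|_2\le Q^{1-5L}\le t_L\le t_i$. This contradicts (b), because $p_i\le1$. ∎

## C Auxiliary lemmas

### C.1 Nearly triangular matrices have large rank

**Lemma C.1.** *Let $0<\beta,\Delta\le1$. Let $E$ be a $T\times T$ matrix with $|E_{li}|\le2$ for all $l,i$, with $E_{ii}\ge\Delta$, and with $|E_{li}|\le\beta$ for $l<i$. If $\operatorname{rank}E\le T/2$, then $\beta>\Delta^2/(3T^2)$.*

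*Proof.* Let $c_i$ be the columns of $E$, and put $G_i=\beta^2I+\sum_{j\ge i}c_jc_j^\top$. Then $(G_{i+1})_{ii}\le T\beta^2$. The matrix determinant lemma and the Cauchy–Schwarz inequality give

$$\frac{\det G_i}{\det G_{i+1}}=1+c_i^\top G_{i+1}^{-1}c_i\ge\frac{E_{ii}^2}{(G_{i+1})_{ii}}\ge\frac{\Delta^2}{T\beta^2}.$$

Multiply over $i$, and use the rank bound together with $\|E\|_{\rm op}\le2T$:

$$\Big(\frac{\Delta^2}{T\beta^2}\Big)^T\le\det\big(I+\beta^{-2}EE^\top\big)\le\Big(\frac{5T^2}{\beta^2}\Big)^{T/2}.$$

Hence $\beta\ge\Delta^2/(\sqrt5\,T^2)$. ∎

### C.2 A large event fixes few approximate null vectors

**Lemma C.2.** *Let $A$ be a $k\times d$ standard Gaussian matrix, and let $X$ be an event of positive probability. Let $w_1,\dots,w_n$ be unit vectors with pairwise distances at least $\varrho$, where $0<\varrho\le1$. If $\mathbb P[\|Aw_i\|_2\le t\mid X]\ge p$ for all $i$, then for every integer $r\ge1$,*

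$$p\le\frac{(5/\varrho)^r}n+\frac{\big(n\,(4t/\varrho)^k\big)^r}{\mathbb P[X]}.$$

*Proof.* At most $(5/\varrho)^r$ of the vectors lie within $\varrho/4$ of any given subspace of dimension at most $r$. This is because their projections are $\varrho/2$-separated points of its unit ball.

Let $Z$ count the indices with $\|Aw_i\|_2\le t$. If $Z>(5/\varrho)^r$, we can therefore choose $r$ of the counted vectors greedily, each at distance more than $\varrho/4$ from the span of the earlier ones.

Fix such a sequence. Conditionally on the earlier images under $A$, each new image is Gaussian with covariance $\sigma^2I_k$ for some $\sigma>\varrho/4$. It has norm at most $t$ with probability at most $(4t/\varrho)^k$. A union bound over sequences gives

$$\mathbb P[Z>(5/\varrho)^r]\le n^r(4t/\varrho)^{kr}.$$

The claim follows from $pn\le\mathbb E[Z|X]\le(5/\varrho)^r+n\,\mathbb P[Z>(5/\varrho)^r]/\mathbb P[X]$. ∎
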